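\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[round]{natbib}

\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Estimation of density derivatives without spurious features
by the tilted kernel estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the $s$-th derivative of an $r$-smooth density on the circle
can be estimated in $L^q$ if, whatever the density, the $k$-th derivative of the
estimate must with high probability change sign no more often than that of the
truth. For all $k\ge1$, $s\ge0$, $r>\max(k,s)$ and $1\le q\le\infty$, the optimal
exponent of $1/n$ is
\[
\min\left\{\frac{r-s}{2r+1},\ \frac{2+(k-s+1/q)_+}{2k+5}\right\},
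\]
and a tilted kernel estimator attains it. We also show that one consistent
estimator can meet the requirement for all $k$ at once. The best rate is then
logarithmic on H\"older balls, and it is $\exp\{-\Theta(\sqrt{\log n})\}$ even on
the trigonometric polynomials of a fixed degree $D\ge2$.
\end{abstract}

\section{Tilted kernel estimators without spurious features}

\subsection{Settings and assumptions}

Let $X_1,\ldots,X_n$ be independent with density $f$. To avoid boundary effects
we work on the circle $\T=\mathbb R/\mathbb Z$. A \textit{tilted} kernel estimator
has the form
\begin{equation}\label{tilted}
\sum_{i=1}^n p_iK_N(x-X_i),\qquad p_i\ge0,\quad \sum_{i=1}^np_i=1 .
\end{equation}
Our kernel $K_N$ is the probability density proportional to $\cos^{2N}\pi x$,
whose bandwidth is of order $N^{-1/2}$.

\citet{DH} proposed tilting as a way to obtain the accuracy of high order kernels
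without their artificial wiggles. The note \citet{Note} takes up the accuracy of
derivatives. Using weights that depend on $f$, it argues that the wavelet rate
$n^{-(r-s)/(2r+1)}$ of \citet{HP} is reached. We ask how much accuracy is really
compatible with the absence of artificial wiggles, for tilted estimators or any
others.

Write $S(v)$ for the number of sign changes of $v$ around $\T$, ignoring zeros,
and put $S_k(g)=S(g^{(k)})$. Thus $S_1$ counts modes and antimodes, and $S_2$
counts inflection points. Let $A\subset\mathbb N=\{1,2,\ldots\}$. We call an
estimator $\hat f_n$ \textit{honest for $A$ at level $\alpha$} if it has continuous
derivatives of the orders in $A$ and
\begin{equation}\label{honest}
P_g\big\{S_k(\hat f_n)\le S_k(g)\text{ for all }k\in A\big\}\ge1-\alpha
\end{equation}
for every density $g$ that has such derivatives.

Accuracy is measured on a H\"older ball. Fix $r,L>0$ and $0<a<1$. Let $\F$ be the
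set of densities $f\ge a$ whose derivative of order $\lceil r\rceil-1$ is H\"older
with exponent $r-\lceil r\rceil+1$ and constant $L$. Let $\F_D$ be the set of
trigonometric polynomials of degree at most $D$ in $\F$. We put
$\nu=n^{-1}\log n$.

\subsection{Selection of the weights}\label{selection}

Let $P_n$ be the empirical measure, and let $\mathcal C_n$ be the set of densities
$g$ such that
\[
\Big|P_n(J)^{1/2}-\Big(\int_Jg\Big)^{1/2}\Big|<C_0\sqrt\nu
\quad\text{for every arc }J .
\]
For a suitable absolute constant $C_0$, every density belongs to $\mathcal C_n$
with probability at least $1-1/n$ when it generates the data. This is the relative
deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}. Define
\[
\hat m_k=\min\{S_k(g):g\in\mathcal C_n\cap C^k\},
\]
with $\hat m_k=0$ if the set is empty. Lower confidence bounds of this kind go
back to \citet{Donoho}.

Let $\check f_s$ be any pilot estimator of $f^{(s)}$. Among the functions $u$ of
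the form (\ref{tilted}) with $0\le N\le n$, we select
\begin{equation}\label{estimator}
\hat f_n\in\arg\min\big\{\|u^{(s)}-\check f_s\|_q:\
S_k(u)\le\hat m_k\text{ for all }k\in A\big\}.
\end{equation}
The uniform density, $N=0$, is always feasible. The feasible set is compact
because $S$ is lower semicontinuous, and we take a measurable minimiser. Choosing
weights by their distance to a pilot is the method of \citet{DH}. Estimating the
number of features before fitting follows \citet{Mammen}.

\subsection{Convergence speed}

Without (\ref{honest}), a high order kernel estimator has uniform error
$O_p(\nu^{(r-s)/(2r+1)})$ on $\F$. No estimator has a better exponent in any
$L^q$, and for $q=\infty$ the logarithm is needed \citep{BH,Stone}.

Honest procedures are known with slower rates. The taut string of \citet{DK}
controls the number of modes, and has rate $\nu^{1/3}$ away from the extremes. In
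regression, \citet{DKM} control the number of inflection points and obtain
$\nu^{2/5}$ between them. These works do not determine the best rate that
(\ref{honest}) allows.

Theorems \ref{lower} and \ref{upper} determine it for every single order
$A=\{k\}$. The optimal exponent is
\begin{equation}\label{theta}
\theta=\min\Big\{\frac{r-s}{2r+1},\ \theta_0\Big\},\qquad
\theta_0=\frac{2+(k-s+1/q)_+}{2k+5}.
\end{equation}
The estimator (\ref{estimator}) attains it, and uses $r$ only through the pilot.
At level $1/n$ the rate is exactly $\nu^\theta$ if $\theta=\theta_0$ or
$q=\infty$. In the other cases it lies between $n^{-\theta}$ and $\nu^\theta$.
The formula has three notable consequences.
\begin{itemize}
\item For $s=0$ and $q\le2$ the wavelet exponent is attainable at every
smoothness. For every other pair $(s,q)$ it is lost once $r$ is large.
\item For $s\le k$ and $q=\infty$ it is attainable exactly when $r\le k+2$.
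\item For $s>k$ the limit $\theta_0=2/(2k+5)$ depends on neither $s$ nor $q$. For
example, without spurious modes the second and the hundredth derivative of a very
smooth density have the same optimal exponent, $2/7$.
\end{itemize}

The same theorems treat $A=\mathbb N$, where no spurious feature of any order is
allowed. Convolution with $K_N$ has this property when there is no noise. With
noise, consistency is still possible. For $r\ge2$ the best uniform rate on $\F$
lies between $(\log n)^{-r-1}$ and $(\log n)^{-1/4}$. On the finite dimensional
family $\F_D$, $D\ge2$, it is $\exp\{-\Theta(\sqrt{\log n})\}$.

We do not determine the exact power of the logarithm on $\F$, nor the exponent for
finite sets $A$ with several elements. We also make no claim that
(\ref{estimator}) can be computed quickly.

\section{Technical results}

The positive constants $c,C$ may change from line to line. They depend on $r,L,a$,
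and on $k,s$ when these are fixed. We write $\|v\|_J=\sup_J|v|$. Besides
Bernstein's and Markov's inequalities, we use two classical theorems.
\begin{itemize}
\item \citet{PS}: $S(K_N*v)\le S(v)$ for every bounded measurable $v$.
\item \citet{PW}: if $u\in C^\infty(\T)$ and $\sup_kS_k(u)<\infty$, then $u$ is a
trigonometric polynomial.
\end{itemize}

\begin{mythm}\label{lower}
Let $e^{-n}\le\alpha\le1/16$, and let $\hat f_n$ be any estimator that is honest
for $A$ at level $\alpha$.
\begin{itemize}
\item[(i)] If $A=\{k\}$, there is $f\in\F_2$ such that, with $P_f$-probability at
least $1-\alpha^{1/4}$,
\[
\|\hat f_n^{(s)}-f^{(s)}\|_q\ge c\,\{n^{-1}\log(1/\alpha)\}^{\theta_0}.
\]
\item[(ii)] If $A=\mathbb N$ and $n$ is large, then
$\|\hat f_n-f\|_\infty\ge c(\log n)^{-r-1}$ for some $f\in\F$, and
$\|\hat f_n-f\|_\infty\ge\exp(-2\sqrt{\log n})$ for some $f\in\F_2$. Each bound
holds with $P_f$-probability at least $1-\alpha-\alpha^{1/4}$.
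\end{itemize}
\end{mythm}

\begin{proof}
We perturb a double zero of $f^{(k)}$. For $k=1$ this is a shoulder, which
\citet{CH} identified as the difficult case in mode testing.

Take integers $D\ge2$ and $M\ge M_0D$, where $M_0$ is a large absolute integer.
Put $t=D/(100M^2)$ and
\begin{align*}
v(x)&=(1-t)\cos2\pi(D-1)x-\cos2\pi Dx\\
&=2\sin\pi x\,\sin\pi(2D-1)x-t\cos2\pi(D-1)x,\\
\phi(x)&=4t\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^2\cos4\pi Mx .
\end{align*}
At the $2D$ points $j/(2D)$, the function $v$ alternates in sign and $|v|\ge t$.

We claim that $S(v+\phi)\le2D-2$. For $|x|\le1/(12M)$ we have $\phi>t$, so
$v+\phi>0$. For $1/(12M)\le|x|\le1/(4D-2)$ we have $v+\phi\ge8Dx^2-5t>0$. On the
remaining part of $(0,1)$,
\[
\frac{v+\phi}{2\sin\pi x}=\sin\pi(2D-1)x+e(x),\qquad
|e|\le\frac{C}{M_0^2},\quad |e'|\le\frac{CD}{M_0}.
\]
For large $M_0$ this function has exactly $2D-2$ zeros there, which proves the
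claim.

Define $f$ and $g$, both with integral one, by
\[
f^{(k)}=Hv,\qquad g^{(k)}=H(v+\phi),\qquad H=c_0D^{-r}\{2\pi(D-1)\}^k .
\]
The frequencies of $\phi$ exceed $M$ in modulus, the moduli of its Fourier
coefficients sum to $4t$, and $\|\phi\|_2^2\le16t^2/M$. Hence for a small $c_0$,
independent of $k,D,M$, we have $f\in\F_D$, $g\ge1/2$ and
\[
\chi^2:=\int(f-g)^2/g\le(D/M)^{2k+5}.
\]
Choose $M=D\max\{M_0,\lceil(2n/\log(1/\alpha))^{1/(2k+5)}\rceil\}$, so that
$(1+\chi^2)^n\le\alpha^{-1/2}$. Honesty at $g$ and the Cauchy--Schwarz inequality
give
\begin{equation}\label{transfer}
P_f\{S_k(\hat f_n)>2D-2\}\le\{\alpha(1+\chi^2)^n\}^{1/2}\le\alpha^{1/4}.
\end{equation}

To show (i), take $D=2$. On the four arcs of length $1/(50M)$ centred at the
points $j/4$, the function $v$ alternates in sign and $|v|\ge t/2$. If
$S_k(u)\le2$, then $u^{(k)}v\le0$ throughout one of these arcs. On that arc
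$(u-f)^{(k)}$ has constant sign and modulus at least $cM^{-2}$. For $s\le k$,
integrate against a smooth bump on the arc and integrate by parts $k-s$ times.
This gives
\[
\|(u-f)^{(s)}\|_q\ge cM^{-2-(k-s)-1/q}.
\]
For $s>k$, periodicity gives
$\|(u-f)^{(s)}\|_q\ge\|(u-f)^{(k)}\|_\infty\ge cM^{-2}$. Together with
(\ref{transfer}) this proves (i).

To show (ii), use honesty at $f$ as well. With the stated probability,
$u=\hat f_n$ satisfies $S_k(u)\le2D-2$, and $S_l(u)\le2D$ for all $l$. By the
theorem of P\'olya and Wiener, $u$ is a trigonometric polynomial. Its top
frequency dominates its high derivatives, so its degree is at most $D$. The
alternation of $v$ forces $\|(u-f)^{(k)}\|_\infty\ge Ht$. By Bernstein's
inequality,
\[
\|u-f\|_\infty\ge(2\pi D)^{-k}Ht\ge cD^{-r-1}(1-1/D)^kn^{-1/k},
\]
with $c$ independent of $k$ and $D$. Take $D=k=\lceil\log n\rceil$ for the first
bound. Take $D=2$ and $k=\lceil\sqrt{\log n}\rceil$ for the second.
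\end{proof}

\begin{mythm}\label{upper}
The estimator (\ref{estimator}) is honest for $A$ at level $1/n$. For large $n$
and every $f\in\F$, with probability at least $1-2/n$,
\[
\|\hat f_n^{(s)}-f^{(s)}\|_q\le2\|\check f_s-f^{(s)}\|_q+C\delta_n ,
\]
where $\delta_n$ is as follows.
\begin{itemize}
\item[(i)] If $A=\{k\}$ and $r>\max(k,s)$, then $\delta_n=\nu^\theta$.
\item[(ii)] If $A=\mathbb N$, $s=0$ and $r\ge2$, then $\delta_n=(\log n)^{-1/4}$.
If also $f\in\F_D$ with $D$ fixed, then $\delta_n=\exp(-c\sqrt{D^{-3}\log n})$.
\end{itemize}
\end{mythm}

The theorem rests on two deterministic statements. Call a density $g$ an
\textit{$\eps$-neighbour} of $f$ if
\begin{equation}\label{neighbour}
\Big|\int_J(g-f)\Big|\le\eps|J|^{1/2}+\eps^2\quad\text{for every arc }J.
\end{equation}

\begin{myprop}\label{one}
Let $r>\max(k,s)$, $f\in\F$ and $0<\eps\le c$, and let $g\in C^k$ be an
$\eps$-neighbour of $f$. There is $u$ with $\int u=1$, whose $k$-th weak
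derivative is bounded and has at most $S_k(g)$ sign changes, such that
$\|u^{(s)}-f^{(s)}\|_q\le C\eps^{2\theta}$ for every $1\le q\le\infty$.
\end{myprop}

\begin{myprop}\label{all}
Let $r\ge2$, $N\ge2$ and $1\le D\le N$. Suppose that $f\in\F$, that $K_N*f$ has
degree at most $D$, and that $\log(1/\eps)\ge CD^3\log^2N$. There is $u$ with
$\int u=1$ and $\|u-f\|_\infty\le C/N$ such that $S_k(K_N*u)\le S_k(g)$ for every
$k\ge1$ and every $\eps$-neighbour $g\in C^k$ of $f$.
\end{myprop}

\begin{proof}[Proof of Theorem \ref{upper}]
If the true density $g$ lies in $\mathcal C_n$, then $\hat m_k\le S_k(g)$ for all
$k\in A$. This proves honesty.

Let $f\in\F$. With probability at least $1-2/n$, we have $f\in\mathcal C_n$ and
the largest spacing $\Delta$ of the sample is at most $C\nu$. On this event every
$g\in\mathcal C_n$ is an $\eps$-neighbour of $f$, with $\eps=C\sqrt\nu$.

We first show that $K_N*u$ is exactly of the form (\ref{tilted}) whenever
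$\int u=1$, $a/2\le u\le C$ and $N\le\lceil n^{2/3}\rceil$. The argument is the
duality method for positive quadrature of \citet{MNW}. Let $T$ be a trigonometric
polynomial of degree at most $N$ with $T(X_i)\ge0$ for all $i$. Its negative part
satisfies
\[
\int T_-\le\Delta\|T'\|_1\le2\pi N\Delta\|T\|_1=o(1)\|T\|_1 ,
\]
so $\int Tu\ge0$ for large $n$. By Farkas' lemma there are $p_i\ge0$ with
$\int Tu=\sum p_iT(X_i)$ for all $T$ of degree at most $N$. Now take $T=1$ and
$T=K_N(x-\cdot)$.

In case (i), let $u$ come from Proposition \ref{one} with $g$ attaining
$\hat m_k$, and put $N=\lceil n^{2/3}\rceil$. Then $\|u-f\|_\infty\to0$ uniformly.
Hence $K_N*u$ is tilted, and it is feasible by the theorem of P\'olya and
Schoenberg. Since $K_N$ is symmetric with variance $O(1/N)$, and $r>1$,
\[
\|(K_N*u)^{(s)}-f^{(s)}\|_q\le C\eps^{2\theta}+CN^{-\min(r-s,2)/2}\le C\nu^\theta .
\]
In case (ii), use Proposition \ref{all}. Take
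$D=N=\lfloor(\log n)^{1/4}\rfloor$ on $\F$, and
$N=\lfloor\exp(c\sqrt{D^{-3}\log n})\rfloor$ on $\F_D$. Again $K_N*u$ is feasible,
and it is within $C/N$ of $f$. In both cases the result follows from
(\ref{estimator}) and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}]
Put $v=f^{(k)}$, $w=g^{(k)}$, $R=r-k$ and $\kappa=k+1/2$. We may assume
$S(w)<\infty$, since otherwise $u=f$ will do. We cut the circle into stretches and
modify $v$ separately on each.

\medskip
\noindent\textit{Step 1: two elementary facts.}
Suppose $|v|\ge H$ and $vw\le0$ on an arc $J$. Integrate $v-w$ against a smooth
bump on $J$, and integrate by parts $k+1$ times. By (\ref{neighbour}),
$H|J|^{k+1}\le C(\eps|J|^{1/2}+\eps^2)$. Hence
\begin{equation}\label{test}
H|J|^\kappa\le C\eps ,
\end{equation}
the case $|J|\le\eps^2$ being trivial because $H\le C$.

Next, suppose $d\ge1$ and $0<b\le|U^{(d)}|\le Cb$ on an interval $J$. Then
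\begin{equation}\label{poly}
\|U\|_J\ge cb|J|^d,\qquad \|U'\|_J\le C\|U\|_J/|J| .
\end{equation}
The first bound follows by taking a $d$-th difference. The second follows from the
first and Markov's inequality for the Taylor polynomial of degree $d-1$. In
particular $|U|\ge\|U\|_J/2$ on a subinterval of length $c|J|$.

\medskip
\noindent\textit{Step 2: cutting the circle.}
We use a local scale in the manner of \citet{FP}. Let $B=M\eps^{2/(2r+1)}\le1$,
where $M$ is a large constant chosen last. Put
\[
\lambda(x)=\max_{0\le i<R}|v^{(i)}(x)|^{1/(R-i)},\qquad \rho=\max(\lambda,B)\le C.
\]
For $t\le1$ and $|y-x|\le t\rho(x)$, Taylor's formula gives
\[
|v^{(i)}(y)-v^{(i)}(x)|\le C(t+t^{R-i})\rho(x)^{R-i}.
\]
So there is a constant $t_0>0$, with $t_0\rho\le1$, such that the following holds
for $|y-x|\le t_0\rho(x)$. First, $\rho(y)/\rho(x)\in[1/2,2]$. Second, if
$\lambda(x)\ge B$ and the maximum is attained at $i=d$, then
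$|v^{(d)}(y)|\ge\rho(x)^{R-d}/2$.

Partition $\T$ into the maximal dyadic arcs $Q$ with
$|Q|\le t_0\inf_Q\rho/10$. For $x\in Q$ we have $|Q|\ge t_0\rho(x)/40$, and $Q$
and its two neighbours lie within $t_0\rho(x)$ of $x$. Call $Q$ \textit{active} if
$\lambda\ge B$ somewhere on it.

The middle third of an active $Q$ contains an arc of length $c|Q|$ on which
$|v|\ge c|Q|^R$. This follows from (\ref{poly}), or directly if $d=0$. Since
$|Q|^{R+\kappa}\ge cM^{r+1/2}\eps$, (\ref{test}) shows for large $M$ that $vw>0$
at some point in the middle third of that arc. Cut the circle at one such point
for each active $Q$. Then $S(w)$ is the sum of the numbers of sign changes of $w$
on the resulting closed stretches.

A stretch is \textit{regular} if it meets only two adjacent active arcs, and
\textit{flat} otherwise. Let $\ell$ be its length in the first case, and let
$\ell=B$ in the second. With $x_0$ its left end and $x=x_0+\ell y$, put
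\[
V(y)=\ell^{-R}v(x),\qquad W(y)=\ell^{-R}w(x),\qquad E(y)=\ell^{-r}(g-f)(x).
\]
The stretch becomes $[0,\Lambda]$, and $E^{(k)}=W-V$. The bounds
(\ref{neighbour}) and (\ref{test}) hold for $E,V,W$ with $\eps$ replaced by
\[
\eta=\eps\ell^{-r-1/2}\le CM^{-r-1/2}.
\]
Moreover, the following hold with constants independent of $M$.
\begin{itemize}
\item $|V^{(i)}|\le C$ for $i<R$, and $VW>0$ at both ends.
\item $|V|\ge c$ on the \textit{collars} $[0,c_1]$ and $[\Lambda-c_1,\Lambda]$,
where $c_1\le\min(1,\Lambda/3)$ is a constant.
\item On a regular stretch, $\Lambda=1$ and $|V^{(d)}|\ge c$ throughout, for some
$d<R$.
\end{itemize}
We may therefore assume that $\eta$ is as small as we wish.

On each stretch we shall construct a bounded $\tilde W$, equal to $V$ at the ends,
with $S(\tilde W)\le S(W)$, where signs are counted on the stretch. We also
construct $\Phi$, supported in the stretch. With $\tilde W-V$ extended by zero,
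these will satisfy
\begin{align*}
&\Phi^{(k-s)}=\tilde W-V\ \text{ weakly} &&\text{if }s<k,\\
&\Phi=(\tilde W-V)^{(s-k)}\ \text{ and }\ \textstyle\int(\tilde W-V)=0
&&\text{if }s\ge k,
\end{align*}
and
\begin{equation}\label{goal}
\|\Phi\|_q\le C\eta^{2\theta}\ \text{ (regular stretch)},\qquad
\|\Phi\|_\infty\le C\ \text{ (flat stretch)}.
\end{equation}

This suffices. Undo the scaling and join the functions $\tilde W$. The result has
integral zero and at most $S(w)$ sign changes, so it equals $u^{(k)}$ for a
periodic $u$ with $\int u=1$. The function $u^{(s)}-f^{(s)}$ is obtained by joining
the functions $\ell^{r-s}\Phi$ and subtracting the mean. Since
$\theta\le(r-s)/(2r+1)$, we have $\ell^{r-s}\eta^{2\theta}\le\eps^{2\theta}$ and
$B^{r-s}\le M^{r-s}\eps^{2\theta}$. The lengths of the stretches sum to one, so the
required $L^q$ bound follows.

\medskip
\noindent\textit{Step 3: regular stretches, $s\le k$.}
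An \textit{excursion} of $V$ is a component of $\{V\ne0\}$ in $[0,1]$. By Rolle's
theorem there are at most $d+1$ of them. Call an excursion \textit{confirmed} if
$VW>0$ somewhere on it. The signs of the confirmed excursions change at most
$S(W)$ times. The outer excursions are confirmed, so for $d\le1$ we take
$\tilde W=V$, whatever $s$ is. Assume from now on that $d\ge2$. By (\ref{test}) and
(\ref{poly}), every unconfirmed excursion $I$ satisfies
\begin{equation}\label{unconfirmed}
\|V\|_I|I|^\kappa\le C_1\eta .
\end{equation}

Let $G$ be a large constant. For small $\eta$ we can enlarge such an $I$ to an
interval $J\subset[0,1]$ with $\|V\|_J|J|^\kappa=G\eta$. Take $J'\subset J$ of
length $c|J|$ on which $|V|\ge\|V\|_J/2$. For large $G$, (\ref{unconfirmed}) shows
that $J'$ lies in a confirmed excursion. Choose a smooth $\beta_I$, supported
inside $J'$, with the same moments of orders $0,\ldots,k-1$ as $V1_I$. By scaling,
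this can be done with
\[
\|\beta_I\|_\infty\le C\|V\|_I|I|/|J|\le CG^{-1/\kappa}\|V\|_J .
\]
Fix $G$ so large that $|\beta_I|\le|V|/(2d)$, and put
\[
\tilde W=V+\sum_{I\text{ unconfirmed}}(\beta_I-V1_I).
\]
This function has the sign of $V$ on the confirmed excursions and vanishes
elsewhere. Hence $S(\tilde W)\le S(W)$.

The $(k-s)$-fold primitive of $\beta_I-V1_I$ is supported in $J$, and its $L^q$
norm is at most $C\|V\|_J|J|^{k-s+1/q}$. Since $J$ contains two zeros of $V$, we
have $\|V\|_J\le C|J|^2$. Also $\|V\|_J=G\eta|J|^{-\kappa}$ and $2\theta<1$. A
geometric mean of the two bounds gives
\[
\|V\|_J|J|^{k-s+1/q}\le C\eta^{2\theta}|J|^{2+k-s+1/q-(2k+5)\theta}
\le C\eta^{2\theta},
\]
because $\theta\le\theta_0$. This proves (\ref{goal}).

\medskip
\noindent\textit{Step 4: regular stretches, $s>k$.}
The correction must now be smooth on the scale of the whole stretch. Put
$\gamma=2\theta_0=2/(\kappa+2)$. We claim that there is a polynomial $\Pi$ of
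degree less than $d$ with
\begin{equation}\label{claim}
\|\Pi\|_{[0,1]}\le C\eta^\gamma,\qquad S(V+\Pi)\le S(W).
\end{equation}
Given this, put $\tilde W=V+\chi\Pi-\beta$. Here $\chi$ is a smooth cutoff which
vanishes near the ends and equals one outside the collars. The function $\beta$ is
a multiple of a fixed bump inside a collar, with $\int\beta=\int\chi\Pi$. For
small $\eta$, $\tilde W$ has the sign of $V+\Pi$ everywhere, and (\ref{goal})
follows.

To prove (\ref{claim}), consider $U=V+\Pi$ with $\deg\Pi<d$ and $\Pi$ small. Then
$U^{(d)}=V^{(d)}$, so (\ref{poly}) applies to $U$. Define the \textit{size} of an
excursion $I$ of $U$ as the maximum of $|J|^\kappa\min_J|U|$ over closed intervals
$J\subset I$. It lies between $c\|U\|_I|I|^\kappa$ and $\|U\|_I|I|^\kappa$.

Let $m(U,z)$ be the number of sign changes among the excursions of size greater
than $z$. It is lower semicontinuous in $(\Pi,z)$, and $m(U,0)=S(U)$. By
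(\ref{unconfirmed}), $m(V,z_0)\le S(W)$ for $z_0=C_1\eta$. Hence the set of pairs
$(\Pi,z)$ with
\begin{equation}\label{set}
0\le z\le z_0,\quad \|\Pi\|_{[0,1]}\le C_2(z_0^\gamma-z^\gamma),\quad
m(V+\Pi,z)\le S(W)
\end{equation}
is compact and not empty. The constant $C_2$ is chosen below, and $\eta$ is small
in terms of it. Take a pair with $z$ minimal. It is enough to show that $z=0$, so
suppose $z>0$.

Call an excursion of $U$ \textit{large} if its size exceeds $z$. The outer
excursions are large. Call an excursion a \textit{target} if its size equals $z$
and its sign is opposite to that of the last large excursion before it. The
\textit{core} of a target $I$ is the set
\[
\{x\in I:|U(x)|\ge z|I|^{-\kappa}/2\}.
\]
On the core $|U|\ge c\|U\|_I$. By (\ref{poly}), the core is therefore at distance
at least $c|I|$ from the ends of $I$.

For each pair $I_1<I_2$ of consecutive targets with opposite signs, mark the
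midpoint of the gap between their cores. Let $y_1,\ldots,y_b$ be the marked points.
We show that, for $x$ in the core of any target $I$,
\begin{equation}\label{three}
\|U\|_I\le C|I|^2\prod_{i=1}^b|x-y_i|^3 .
\end{equation}

Count a zero of $U$ twice if $U'$ also vanishes there. For a pair $I_1<I_2$ as
above, the last large excursion before $I_2$ has the sign of $I_1$. Since $I_1$ is
a target, this large excursion lies between $I_1$ and $I_2$. At least two zeros
separate it from $I_1$, and at least one separates it from $I_2$.

If the marked point $y_i$ of this pair is to the right of $x$, assign three zeros
to it. Take the three just found, discard one copy of $\sup I_1$, and add one copy
of $\sup I_2$. Let $\xi$ be the first point of the core of $I_2$. Then
$\xi-x\le2(y_i-x)$ and $|I_2|\le C(\xi-x)$, so the three assigned zeros are within
$C|x-y_i|$ of $x$. Treat the marked points to the left of $x$ symmetrically.

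Together with the two ends of $I$ we obtain $3b+2$ zeros, and no copy of a zero is
used twice. Rolle's theorem gives $3b+2\le d$. The remainder formula for Hermite
interpolation bounds $|U(x)|$ by $C$ times the product of the distances from $x$
to these zeros. This proves (\ref{three}).

Since $k\ge1$, we have $3(1-\gamma)\ge1$. Also $\kappa\gamma=2(1-\gamma)$. Thus, on
the core of $I$,
\[
\|U\|_I=(\|U\|_I|I|^\kappa)^\gamma(\|U\|_I|I|^{-2})^{1-\gamma}
\le C_3z^\gamma\prod_i|x-y_i| ,
\]
where $C_3$ does not depend on $C_2$. Let $P(x)=\pm C_3z^\gamma\prod_i(x-y_i)$.
For one choice of sign, $P$ is opposite in sign to $U$ on every core, and there
$|P|\ge|U|$. If there is no target, let $P=0$.

Let $t>0$ be small, and let $J$ be an interval with
\begin{equation}\label{witness}
|J|^\kappa\min_J|U+tP|>(1-t)z .
\end{equation}
Then $U$ and $U+tP$ have the same sign on $J$, and $J$ lies in an excursion of $U$
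of size at least $z-O(t)$. There are finitely many excursions, so for small $t$
that size is at least $z$. The excursion is not a target. Otherwise $J$ would lie
in its core, where $|U+tP|\le(1-t)|U|$, contrary to (\ref{witness}). So the
excursion is large, or has the sign of the last large one before it. Consequently
\[
m(U+tP,(1-t)z)\le m(U,z).
\]
Finally, $\|tP\|_{[0,1]}\le C_3tz^\gamma$ and $1-(1-t)^\gamma\ge\gamma t$. With
$C_2=C_3/\gamma$, the pair $(\Pi+tP,(1-t)z)$ satisfies (\ref{set}). This
contradicts the minimality of $z$ and proves (\ref{claim}).

\medskip
\noindent\textit{Step 5: flat stretches, $s\ge k$.}
Let $\chi$ be a smooth cutoff which vanishes near the ends and equals one at
distance at least $c_1/2$ from them. Let $\beta$ be a smooth probability density
on the middle third of $[0,\Lambda]$, whose derivatives of orders $0,\ldots,s-k$
are bounded by $C/\Lambda$. Put
\[
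\tilde W=(1-\chi)V+\mu\beta,\qquad \mu=\int\chi V .
\]
Since $|\mu|\le C\Lambda$, (\ref{goal}) holds.

The signs of $\tilde W$ are those of $V(0),\mu,V(\Lambda)$, in this order. So
$S(\tilde W)\le S(W)$ is clear unless $W$ has constant sign, say $W\ge0$. In that
case take a second cutoff $\chi_1$, which vanishes within $3c_1/4$ of the ends and
equals one outside the collars. Then $\int(\chi-\chi_1)V\ge c$, while
\[
\int\chi_1V\ge-\Big|\int E\chi_1^{(k)}\Big|\ge-C\eta .
\]
Hence $\mu>0$ and $\tilde W\ge0$.

\medskip
\noindent\textit{Step 6: flat stretches, $s<k$.}
Here we keep $W$ except where its sign changes are crowded. Put $j=k-s$,
$F=E^{(s)}$ and $\tau=c_1/(8j)$. Choose a set $Z$ of $S(W)$ points dividing the
stretch into intervals on which $W$ is alternately nonnegative and nonpositive.
Label these intervals by the corresponding signs. Call a point \textit{good} if its
distance from $Z\cup\{0,\Lambda\}$ is at least $\tau$.

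At good points, $E^{(i)}=o(1)$ uniformly as $\eta\to0$, for all $i<k$. Indeed,
suppose $W\ge0$ on $(y-\tau,y+\tau)$, the other sign being similar. Then
$E^{(k-1)}(x)+Cx$ is nondecreasing there. Let $|x-y|\le\tau/2$ and $t<\tau/2$. Up
to an error $Ct$, the value $E^{(k-1)}(x)$ lies between smooth averages of
$E^{(k-1)}$ over $(x-t,x)$ and over $(x,x+t)$. These averages are
$O(\eta t^{-k})$ by (\ref{neighbour}). So $E^{(k-1)}=o(1)$ within $\tau/2$ of $y$.
The lower derivatives also have small smooth averages, and the assertion follows
by downward induction.

On the good set put $\Phi=F$ and $\tilde W=W$. The rest of $(0,\Lambda)$ consists
of finitely many open gaps. A gap containing $m$ points of $Z$ has length between
$\tau$ and $2\tau(m+1)$. By the \textit{jet} of $\Phi$ we mean its derivatives of
orders less than $j$. In each gap we match the jet of $F$ at a good endpoint, and
the zero jet at $0$ or $\Lambda$. There are three cases.

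(a) \textit{$m\ge j$.} The length of the gap is at most $m/(2j)$. Divide it into
at most $m/j$ equal parts, of length between $\tau$ and $1$, and prescribe the zero
jet at the new nodes. On each part, the two jets and the equation
$\Phi^{(j)}=\tilde W-V$ determine the first $j$ moments of $\tilde W$. Let
$\tilde W$ be the polynomial of degree less than $j$ with these moments. Then
$|\Phi|\le C$. In the whole gap $\tilde W$ has at most $m$ runs of constant sign.
Their signs form a subsequence of the $m+1$ alternating labels that meet the gap.

(b) \textit{$m<j$, and the gap ends at $0$ or $\Lambda$.} The gap lies in a collar,
and its other endpoint is good. Let $\Phi$ be the Hermite polynomial of degree less
than $2j$ with the prescribed jets. Then $\Phi^{(j)}=o(1)$. So
$\tilde W=V+\Phi^{(j)}$ has the sign of $V$, which is the label at that end of the
stretch.

(c) \textit{$m<j$, and both endpoints are good.} Keep $\Phi=F$ and $\tilde W=W$.
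We must bound $F$ on the gap $I$, whose length is at most one. Integration by parts
shows that the moments of $W$ on $I$ of orders less than $j$, taken about an
endpoint, are bounded. Let $z_1,\ldots,z_m$ be the points of $Z$ in $I$, and let
$\omega(y)=\prod(y-z_i)$. Since $\omega W$ has constant sign on $I$, we get
$\int_I|\omega W|\le C$.

For $x\in I$ put $\varphi(y)=(x-y)_+^{j-1}/(j-1)!$. Its divided differences on $I$
of orders up to $j-1$ are bounded by one. By Newton's formula,
\[
\varphi(y)=\varphi_0(y)+\omega(y)\,\varphi[z_1,\ldots,z_m,y],
\]
where $\varphi_0$ is a bounded polynomial of degree less than $m$. Hence
$|\int_I\varphi W|\le C$. Taylor's formula at the left end of $I$ now gives
$|F(x)|\le C$.

The jets agree at all joins, so $\Phi^{(j)}=\tilde W-V$ weakly, and
$|\Phi|\le C$. Set $\tilde W=V$ at the two ends. After repetitions are removed, the
signs of $\tilde W$ form a subsequence of the labels. Thus $S(\tilde W)\le S(W)$.

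It remains to treat the case with no active arc, where the whole circle is flat and
has no ends. For $s\ge k$ take $\tilde W=0$. For $s<k$ use Step 6 with $c_1=1$;
case (b) does not arise. If there is no good point, then
$1\le\Lambda\le2\tau|Z|$, and case (a) applies to the circle cut at any point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{all}]
Put $\rho=\frac12(24DN)^{-2D}$. We first show that
\begin{equation}\label{product}
\int|Tv|\ge\rho\|T\|_1\|v\|_\infty
\end{equation}
for trigonometric polynomials $T$ and $v$ of degrees at most $N$ and $D$. The
function $|v(x)|$ is a constant times a product of at most $2D$ factors
$|e^{2\pi ix}-\zeta|$. Each factor is at most $1+|\zeta|$, and is at least
$t(1+|\zeta|)$ outside an arc of length $2t$. So $|v|\ge t^{2D}\|v\|_\infty$
outside a set of measure $4Dt$. Take $t=1/(24DN)$. Since
$\|T\|_\infty\le3N\|T\|_1$, that set carries at most half of $\|T\|_1$, and
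(\ref{product}) follows.

Let $a_j\le1$, for $1\le j\le D$, be the moduli of the Fourier coefficients of
$K_N*f$. Note that $\|K_N*f-f\|_\infty\le C/N$. If all $a_j\le N^{-2}$, take
$u=1$.

Otherwise, let $M$ be the least integer with $e^{-M/D}\le\rho/(8D)$, so that
$M\le CD^2\log N$. The largest maximiser of $j\mapsto a_jj^k$ is nondecreasing in
$k$ and takes at most $D$ values. It therefore has the same value $J$ at two
consecutive terms of $k=0,2M,\ldots,2DM$. Let $k_0$ be the midpoint of these two
terms, so that $k_0\le CD^3\log N$. The smaller of two distinct frequencies is at
most $1-1/D$ times the larger. Hence
\begin{equation}\label{gap}
a_jj^k\le\frac{\rho}{8D}\,a_JJ^k
\quad\text{if } j>J \text{ and } k\le k_0,\ \text{ or if } j<J \text{ and } k=k_0 .
\end{equation}
Let $u$ be the Fourier series of $K_N*f$ truncated at degree $J$. By (\ref{gap})
with $k=0$, we have $\|u-f\|_\infty\le C/N$.

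Let $1\le k\le k_0$, and put $v=u^{(k)}$ and $w=K_N*g^{(k)}$. We have
\[
\|v\|_\infty\ge\max_ja_j(2\pi j)^k\ge N^{-2}.
\]
By (\ref{neighbour}), the $j$-th Fourier coefficient of $g-f$ is at most
$C|j|\eps$ in modulus. So (\ref{gap}) and the assumption on $\eps$ give
\begin{equation}\label{close}
\|w-v\|_\infty\le\frac\rho4\|v\|_\infty+C\eps(2\pi N)^{k_0+2}
\le\frac\rho2\|v\|_\infty .
\end{equation}
With (\ref{product}), this yields $|\int T(v-w)|\le\int|Tw|$ for all $T$ of degree
at most $N$. By the Hahn--Banach theorem there is a measurable $\omega$ with
$|\omega|\le1$ and $\int T(v-w)=\int Tw\omega$ for all such $T$. Thus
$K_N*v=K_N*\{(1+\omega)w\}$. Two applications of the theorem of P\'olya and
Schoenberg give
\[
S_k(K_N*u)\le S\{(1+\omega)w\}\le S(w)\le S_k(g).
\]

At $k=k_0$, (\ref{gap}) and (\ref{close}) show that $w$ differs from a sinusoid of
frequency $J$ by less than its amplitude. Hence $S_{k_0}(g)\ge S(w)\ge2J$. For
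$k>k_0$, Rolle's theorem and the fact that $u$ has degree $J$ give
\[
S_k(g)\ge S_{k_0}(g)\ge2J\ge S_k(K_N*u). \qedhere
\]
\end{proof}

\end{document}
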